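\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\pmi}{\{-1,1\}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Learning DNF Expressions from Fourier Spectrum\\ with One Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a constant-bounded product distribution, a DNF expression can be approximated in polynomial time from its heavy low-degree Fourier coefficients. \citet{Feldman12} simplified the proof of this result of \citet{KST09} and extended it to low-weight thresholds of terms. His algorithm improves a hypothesis in rounds, searches for the heavy coefficients of the hypothesis in every round, and is analyzed with a potential function.

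We give a proof with no rounds, no coefficient search and no potential function. To predict the value at a point, we place the point in a random table of polynomial size and solve one linear program on that table. The target function is itself a feasible solution, and a fourth-moment computation shows that it is a good one. The resulting polynomial bounds are larger than Feldman's. We recover his exact parameters separately, by a short analysis of his iteration based on a known integral inequality. We also prove his theorem on learning monotone DNF expressions without any Fourier analysis, using a monotone DNF expression as the hypothesis.
\end{abstract}

\section{Introduction}
Whether DNF expressions can be learned efficiently was asked by \citet{Valiant84}. Over the uniform distribution, random examples suffice for learning in quasi-polynomial time \citep{Verbeurgt90}, and \citet{Servedio04} gave a faster algorithm for monotone expressions with few terms. With membership queries the problem is solvable in polynomial time: \citet{Jackson97} combined boosting with the KM algorithm, which finds the large Fourier coefficients of a function given by an oracle \citep{GL89,KM93}.

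In their work on smoothed product distributions, \citet{KST09} showed that the large low-degree coefficients of the target are the only information a learner needs. \citet{Feldman12} found a much simpler and more general proof. It has two parts. First, a function with range $[-1,1]$ whose low-degree coefficients are close to those of the target must be close to the target. Second, such a function can be built by repeatedly running the KM algorithm on the current hypothesis, correcting a wrong coefficient and clipping the values. The result is the following theorem. Its terminology is defined in Section~\ref{sec:prelims}; an $s$-term DNF expression is a threshold of terms of weight $2s+1$.

\begin{theorem}[\citealt{Feldman12}]\label{th:main}
Fix $c\in(0,1]$. There are a randomized algorithm and a degree bound $d=O(\log(W/\eps))$ with the following property. Let $\mu$ be $c$-bounded and let $f$ be a threshold of terms of weight $W$. Given $\mu,W,\eps,\delta$ and a $(d,2^{-d})$-spectrum of $f$, the algorithm runs in time $\poly(n,W/\eps,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a circuit $h$ such that $\pr[h\neq f]\leq\eps$.
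\end{theorem}

\subsection{Our Results}
We prove Theorem~\ref{th:main} without the iterative construction. Finding a bounded function with prescribed Fourier coefficients is a linear program, and the only obstacle is that it has $2^n$ variables. We show that it suffices to solve a random miniature of this program around the point whose label is wanted (Th.~\ref{th:lp}). The miniature has polynomially many Fourier coefficients, so all of them can be constrained at once and none has to be searched for. The only algorithm we take for granted is a linear programming solver. Learnability with membership queries and over smoothed product distributions follows in the usual way.

This proof has a limitation. The constant in $d=O(\log(W/\eps))$ is larger than Feldman's, and the hypothesis is not a polynomial threshold function (PTF). In particular, the linear program does not give his construction theorems with their exact parameters \citep[Theorems~4.1--4.3]{Feldman12}. We prove the strongest of these, which contains the other two, as Theorem~\ref{th:proper}. There we keep his iteration and replace his case analysis by a Riemann sum. That step uses a known device, credited below, and we do not claim it as a new method.

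Finally, Feldman used his construction to learn $s$-term monotone DNF expressions in time $\tilde O(n)\cdot(s\log(s/\eps))^{O(\log(s/\eps))}$. We show that one greedy pass over the short terms in the influential variables achieves the same bound (Th.~\ref{th:mdnf}). This proof uses none of our other results.

\medskip\noindent{\bf Related work.}
The later treatments that we know retain the iteration and a KM-type search in each round \citep{GK19,HK25}. We have not seen the proof of Theorem~\ref{th:lp} before, but its ingredients are classical. Random subspaces are used in Rackoff's proof of the Goldreich--Levin theorem, and the fourth-moment identity is the one for Gowers's $U^2$ norm. Biased bits are generated from fair ones as in \citep{KY76}. Damping high-degree coefficients with a selector is the idea behind the transformation of \citet{KP97} and the pattern matrix method \citep{Sherstov11}. \citet{Gheorghiu26} also predicts from a random structured configuration around the test point. His algorithm addresses agnostic learning, queries the target and uses iterative correction.

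Clipping only once, as in Theorem~\ref{th:proper}, goes back to \citet{Impagliazzo95} and \citet{TTV09}. The integral in our proof of that theorem is Feldman's potential up to an affine change. It is also, up to sign, the matching loss of \citet{AHW95}, which \citet{DGKKS20} and \citet{GHKRW23} used to match correlations. \citet[Appendix~A]{DT25} use a prefix-sum lemma for the same purpose. Our algorithm for monotone DNF combines the restriction to influential variables of \citet{Servedio04} with greedy selection of short terms in the manner of \citet{Verbeurgt90}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:structural} reduces approximation to matching correlations with terms. Section~\ref{sec:construct} gives the construction and proves Theorem~\ref{th:main}. Section~\ref{sec:applications} contains the learning results.

\section{Preliminaries}\label{sec:prelims}
Boolean functions take values in $\pmi$, and a function is \emph{bounded} if its values lie in $[-1,1]$. We write $P_1(z)$ for the point of $[-1,1]$ nearest to $z$. We assume $\eps\leq1/4$. Implicit constants may depend on $c$.

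\medskip\noindent{\bf Product distributions.}
For $\mu\in(-1,1)^n$, let $D_\mu$ be the product distribution on $\pmi^n$ with mean $\mu$. Inputs $x$ are always drawn from $D_\mu$ and, as in \citep{Feldman12}, the algorithm knows $\mu$. We call $\mu$ \emph{$c$-bounded} if $|\mu_i|\leq1-c$ for all $i$. Every literal is then true with probability at most $\beta=1-c/2$.

\medskip\noindent{\bf Thresholds of terms.}
A \emph{term} of length $w$ is the $\{0,1\}$-valued conjunction of literals on $w$ distinct variables. The empty term is the constant $1$. A Boolean function $f$ is a \emph{threshold of terms of weight $W$} if there are terms $t_i$ and reals $b_i$ such that $\sum_i|b_i|\leq W$ and $f\cdot\sum_ib_it_i\geq1$ everywhere. For a DNF expression with terms $t_1,\dots,t_s$ one takes $2(t_1+\dots+t_s)-1$.

\medskip\noindent{\bf Fourier transform.}
Let $\phi_i(x_i)=(x_i-\mu_i)/\sqrt{1-\mu_i^2}$. The products $\phi_a(x)=\prod_{i\in a}\phi_i(x_i)$, for $a\subseteq[n]$, form an orthonormal basis, and $\hat f(a)=\E[f\phi_a]$. A \emph{$(d,\gamma)$-spectrum} of $f$ is a vector $(\tilde f(a))_{|a|\leq d}$ such that $|\tilde f(a)-\hat f(a)|\leq\gamma$ for all $|a|\leq d$. It is required to have $O(1/\gamma^2)$ non-zero entries and is given as the list of those entries.

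We also use the Fourier transform on a small cube $H=\F_2^m$. For $u:H\to\R$ define
\[
\|u\|_H=\max_{\sigma\in H}\Big|\avg_{v\in H}\,u(v)(-1)^{\sigma\cdot v}\Big| .
\]
Bounding the fourth power of the maximum by the sum of fourth powers and expanding gives
\begin{equation}\label{eq:four}
\|u\|_H^4\leq\avg_{v_1+v_2+v_3+v_4=0}u(v_1)u(v_2)u(v_3)u(v_4).
\end{equation}
If $A\subseteq H$ is defined by affine equations, its indicator is a product of factors $(1\pm(-1)^{\sigma\cdot v})/2$. It is therefore an average of signed characters, and
\begin{equation}\label{eq:affine}
\Big|\avg_{v\in H}\,1_A(v)u(v)\Big|\leq\|u\|_H .
\end{equation}

\section{A Structural Condition for Approximation}\label{sec:structural}
We need one observation from \citep{KST09,Feldman12}, which we state in terms of correlations with terms. The function $g$ may be randomized, in which case expectations include its coins.

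\begin{lemma}\label{lem:structure}
Let $\mu$ be $c$-bounded, let $f$ be Boolean with $f\cdot\sum_ib_it_i\geq1$, and let $g$ be bounded. Then
\[
\E|f-g|\leq\sum_i|b_i|\cdot\big|\E[t_i(f-g)]\big| ,
\]
and $|\E[t(f-g)]|\leq2\beta^w$ for every term $t$ of length $w$.
\end{lemma}
\begin{proof}
Since $f-g=f\cdot|f-g|$, we have $|f-g|\leq(f-g)\sum_ib_it_i$ at every point. Take expectations. The second claim holds because $|f-g|\leq2$ and $\E[t]\leq\beta^w$.
\end{proof}

\section{Construction of an Approximating Function}\label{sec:construct}
The idea is easiest to see for the uniform distribution, when the heavy coefficients of all degrees are given. Let $q$ be the polynomial with these coefficients, so that $f-q$ has no large coefficient. By \eqref{eq:four}, this typically remains true on a random affine subspace $H$ of logarithmic dimension. Choose the bounded function $G$ on $H$ that minimizes $\|G-q\|_H$. Since $f$ is a candidate, $\|f-G\|_H\leq2\|f-q\|_H$. Each term cuts out an affine subspace of $H$, so \eqref{eq:affine} and Lemma~\ref{lem:structure} show that $G$ is close to $f$.

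For the general case we change only the way the points are drawn. A binary expansion produces the right biases, and a selector makes the unknown high-degree coefficients negligible.

\begin{theorem}\label{th:lp}
Let $\mu$ be $c$-bounded, let $f$ be bounded and let $\gamma=2^{-d}$. There is a randomized algorithm that, given $\mu$, $d$, a $(d,\gamma)$-spectrum of $f$ and a point $x$, outputs a value $g(x)\in[-1,1]$ in expected time $\poly(n,1/\gamma)$. For every term $t$ of length $w$,
\[
\big|\E[t(f-g)]\big|=O(4^w\gamma^{1/4}).
\]
\end{theorem}
\begin{proof}
Let $q=\sum_{|a|\leq d}\tilde f(a)\phi_a$ and $r=f-q$. Since $|\phi_i|\leq\sqrt{2/c}$, we have $|r|\leq R$ for $R=1+(2/c)^{d/2}\sum_a|\tilde f(a)|=\poly(1/\gamma)$. Let $H=\F_2^m$, with $m$ the least integer such that $|H|\geq R^4/\gamma^2$.

\smallskip\emph{The table.}
Independently for each $i\in[n]$, draw a function $X_i:H\to\pmi$ as follows. Fix an expansion $\mu_i=\sum_{k\geq1}e_k2^{-k}$ with $e_k\in\pmi$. Draw independent uniformly random affine functions $\ell_1,\ell_2,\ldots:H\to\F_2$, and set $Y_0(v)=e_k$ for the first $k$ with $\ell_k(v)=1$. Let $Y_1$ be an independent copy of $Y_0$. Draw one more affine function $\ell$, the selector, and put $X_i(v)=Y_{\ell(v)}(v)$.

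A random affine function takes independent uniform values at any three distinct points. Hence each of $Y_0$, $Y_1$ and $X_i$ has 3-wise independent values of mean $\mu_i$. In particular, every point $X(v)=(X_1(v),\dots,X_n(v))$ has distribution $D_\mu$.

\smallskip\emph{The algorithm.}
\begin{enumerate}
\item Choose $v_0\in H$ uniformly. For each $i$, redraw $X_i$ until $X_i(v_0)=x_i$.
\item Find $G:H\to[-1,1]$ minimizing $\|G-q\circ X\|_H$, by a rule that does not look at $v_0$. Output $g(x)=G(v_0)$.
\end{enumerate}
In expectation, each $X_i$ takes at most $2/c$ draws and each draw uses $O(m)$ affine functions. Step~2 is a linear program with $|H|+1$ variables and $4|H|$ constraints. This gives the running time.

When $x\sim D_\mu$, the table $X$ has its unconditioned distribution and is independent of $v_0$, and $x=X(v_0)$. Writing $u=f\circ X-G$, we therefore have
\begin{equation}\label{eq:plant}
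\E[t(f-g)]=\E_X\avg_{v\in H}\,t(X(v))\,u(v).
\end{equation}
Since $f\circ X$ is feasible in Step~2, the triangle inequality gives $\|u\|_H\leq2\|r\circ X\|_H$. (Rounding the data $q\circ X$ to within $\gamma$ adds $2\gamma$ here, which does not affect the bounds below.)

\smallskip\emph{The fourth moment.}
Fix distinct $v_1,\dots,v_4$ with sum zero and let $\kappa_i=\E\prod_{j=1}^4\phi_i(X_i(v_j))$. Condition on the selector of $X_i$. If it is not constant on the four points, the four factors are independent and their product has mean zero. It is constant with probability $1/4$, and then the mean is at most $1$ in magnitude, by Cauchy--Schwarz and pairwise independence. Thus $|\kappa_i|\leq1/4$.

Now expand each factor of $\prod_jr(X(v_j))$ in the basis $\phi_a$. By 3-wise independence, a product of four basis functions has mean zero if some coordinate occurs in exactly one, two or three of them. Hence
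\[
\E\prod_{j=1}^4r(X(v_j))=\sum_a\hat r(a)^4\prod_{i\in a}\kappa_i\leq\sum_a4^{-|a|}\hat r(a)^4\leq\gamma^2\sum_a\hat r(a)^2=O(\gamma^2).
\]
The second inequality uses $|\hat r(a)|\leq\gamma$ for $|a|\leq d$, and $2^{-|a|}|\hat r(a)|=2^{-|a|}|\hat f(a)|\leq\gamma$ for $|a|>d$. In the last sum the listed coefficients contribute $O(1/\gamma^2)\cdot\gamma^2$, and the others at most $\E[f^2]\leq1$.

Quadruples with a repeated point form at most a $3/|H|$ fraction of those in \eqref{eq:four}, so they contribute at most $3R^4/|H|\leq3\gamma^2$. Therefore $\E\|r\circ X\|_H^4=O(\gamma^2)$, and $\eta:=\E\|u\|_H=O(\gamma^{1/2})$.

\smallskip\emph{Terms.}
The value $X_i(v)$ is determined by a pair $(b,k)$: the selected copy $b$ and the index $k$ at which that copy stops. Prescribing the pair imposes $k+1$ affine equations on $v$, which a fixed $v$ satisfies with probability $2^{-k-1}$. Prescribing a pair for each variable of $t$ defines a \emph{cell} $A\subseteq H$, of expected density $\pi_A=\prod_i2^{-k_i-1}$. By \eqref{eq:affine} and $|u|\leq2$,
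\[
\Big|\E_X\avg_{v\in H}\,1_A(v)u(v)\Big|\leq\min(\eta,2\pi_A)\leq\sqrt{2\eta\pi_A}.
\]
The function $t\circ X$ is the sum of $1_A$ over the prescriptions that make $t$ true, and this set of prescriptions is not random. So the magnitude of \eqref{eq:plant} is at most
\[
\sqrt{2\eta}\,\Big(2\sum_{k\geq1}2^{-(k+1)/2}\Big)^w=\sqrt{2\eta}\,(2+\sqrt2)^w=O(4^w\gamma^{1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $w=\lceil\log_{1/\beta}(8W/\eps)\rceil$ and $d=8w+\lceil4\log_2(W/\eps)\rceil+C$ for a large constant $C$. Then $|\E[t(f-g)]|\leq\eps/(4W)$ for every term $t$. For length at most $w$ this is Theorem~\ref{th:lp}, and for longer terms it is the second claim of Lemma~\ref{lem:structure}. The first claim gives $\E|f-g|\leq\eps/4$.

It remains to fix the coins. Output $0$ whenever the algorithm exceeds $4/\eps$ times its expected time bound, which leaves $\E|f-g|\leq\eps/2$. Draw $O(\eps^{-2}\log(1/\delta))$ independent coin strings and let $\bar g$ be the average of the resulting deterministic functions. By Hoeffding's inequality applied to their errors, $\E|f-\bar g|\leq\eps$ with probability at least $1-\delta$. Finally, $\pr[\sgn(\bar g)\neq f]\leq\E|f-\bar g|$.
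\end{proof}

\subsection{A Proper Construction with the Original Parameters}\label{sec:proper}
This subsection is independent of Theorem~\ref{th:lp}. Like Feldman's proof, it uses the KM algorithm for product distributions. A proof of that algorithm is included in Appendix~\ref{app:km}.

\begin{theorem}[\citealt{KM93,KST09}]\label{th:km}
Given $\mu\in(-1,1)^n$, $\theta,\delta>0$ and an oracle for a bounded function $g$, one can compute an $(n,\theta)$-spectrum of $g$ with probability at least $1-\delta$, in time $\poly(n,1/\theta,\log(1/\delta))$.
\end{theorem}

\begin{theorem}[{\citealt[Theorem~4.3]{Feldman12}}]\label{th:proper}
Let $\mu\in(-1,1)^n$ and let $f$ be bounded. Given $\mu,d,\gamma,\delta$ and a $(d,\gamma)$-spectrum of $f$, one can compute, in time $\poly(n,1/\gamma,\log(1/\delta))$, a polynomial $p$ of degree at most $d$ with integer coefficients $\hat p(a)$ and $\sum_a|\hat p(a)|\leq1/(2\gamma^2)$. With probability at least $1-\delta$, the function $g=P_1(\gamma p)$ satisfies $|\hat f(a)-\hat g(a)|\leq5\gamma$ for all $|a|\leq d$.
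\end{theorem}
\begin{proof}
Start from $z_0=0$. In round $j$, compute an $(n,\gamma/2)$-spectrum $\tilde g_j$ of $g_j=P_1(z_j)$, and assume for now that all these spectra are correct. If $|\tilde f(a)-\tilde g_j(a)|\leq3\gamma$ for all $|a|\leq d$, output $p=z_j/\gamma$; the error is then at most $9\gamma/2$. Otherwise take a violating $a$ and put $z_{j+1}=z_j+\Delta_j$, where $\Delta_j=\gamma\,\sgn(\tilde f(a)-\tilde g_j(a))\,\phi_a$. Then $\E[(f-g_j)\Delta_j]\geq3\gamma^2/2$ and $\E[\Delta_j^2]=\gamma^2$.

After $T$ updates, at every point of the cube,
\[
\sum_{j<T}\Big((f-g_j)\Delta_j-\tfrac12\Delta_j^2\Big)\;\leq\;\int_0^{z_T}\big(f-P_1(y)\big)\,dy\;\leq\;\tfrac12 .
\]
For the first inequality, the integrand is 1-Lipschitz, so its integral from $z_j$ to $z_{j+1}$ is within $\Delta_j^2/2$ of $(f-g_j)\Delta_j$. For the second, the integrand is non-negative for $y\leq f$ and non-positive for $y\geq f$. The integral is thus largest when $z_T=f$, where it equals $f^2/2$.

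Taking expectations gives $T\gamma^2\leq1/2$, which bounds both the number of updates and the weight of $p$. We never allow more updates than this, and give each call to Theorem~\ref{th:km} failure probability $\delta/(1+\gamma^{-2})$.
\end{proof}

\begin{remark}\rm
Feldman's approximation bounds follow with the same constants. Let $\lambda=\max_{|a|\leq d}|\hat f(a)-\hat g(a)|$. A term $t$ of length $w\leq d$ has at most $2^w$ non-zero coefficients, whose squares sum to at most $\beta^w$. By Cauchy--Schwarz, $|\E[t(f-g)]|\leq(2-c)^{w/2}\lambda$. If the empty term has coefficient $b_0$ and the other terms have total weight $B$, Lemma~\ref{lem:structure} gives
\[
\E|f-g|\leq\big(|b_0|+B(2-c)^{d/2}\big)\lambda+2B\beta^{d+1}.
\]
With $|b_0|=1$ and $B=2s$ this is Theorem~3.8 of \citep{Feldman12}. A linear threshold of $\pm1$-valued terms with margin $1$ and total weight $V$ has $|b_0|\leq V$ and $B\leq2V$, which gives his Theorem~3.9. For a PTF with $f\cdot q\geq1$ and $\deg q\leq d$, the proof of Lemma~\ref{lem:structure} gives $\E|f-g|\leq\E[q(f-g)]\leq\lambda\sum_a|\hat q(a)|$.
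\end{remark}

\section{Applications to Learning}\label{sec:applications}
\subsection{Membership Queries}
Membership queries provide an oracle for $f$. One call to Theorem~\ref{th:km} with $\theta=2^{-d}$ supplies the input of Theorem~\ref{th:main}. Hence DNF expressions, and thresholds of terms of polynomial weight, are learnable with membership queries in polynomial time over every $c$-bounded product distribution.

\subsection{Smoothed Product Distributions}
In this model $\mu$ is uniform in $\bar\mu+[-c,c]^n$, where $c\leq1/2$ is a constant and $\bar\mu$ is $2c$-bounded, and the learner sees only random examples from $D_\mu$. \citet{KST09} show that, for every bounded $f$, a $(d,\theta)$-spectrum can then be found in time $\poly(n,2^d,1/\theta,1/\delta)$, with probability at least $1-\delta$ over $\mu$ and the examples. Taking $\theta=2^{-d}$ and applying Theorem~\ref{th:main} shows that the same classes are efficiently learnable in this model.

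\subsection{Monotone DNF}
For monotone expressions no approximating function has to be constructed. Deleting the non-influential variables from a likely term of $f$ leaves a term that almost implies $f$, and the candidates for such terms are few enough to try them all.

\begin{theorem}[{cf.\ \citealt[Theorems~5.5 and~5.6]{Feldman12}}]\label{th:mdnf}
Over every $c$-bounded product distribution, $s$-term monotone DNF expressions can be learned to error $\eps$, with probability at least $1/2$, from $\poly(s/\eps)\cdot\log n$ random examples in time $\tilde O(n)\cdot(s\log(s/\eps))^{O(\log(s/\eps))}$. The hypothesis is a monotone DNF expression with $\poly(s/\eps)$ terms.
\end{theorem}
\begin{proof}
In this proof $f$ and the variables take values in $\{0,1\}$, and a term is identified with its set of variables. Let $I_i=\mathrm{Cov}(f,x_i)$. By monotonicity, $I_i$ is the probability that resampling $x_i$ changes $f$ from $0$ to $1$. Set
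\[
\alpha=\eps/2,\qquad\rho=\eps/(2s),\qquad d=\lfloor\log_{1/\beta}(1/\rho)\rfloor,\qquad\eta=\frac{\alpha\rho^2}{3(d+1)} .
\]
Say that a quantity \emph{passes} if an estimate of it, accurate to within $\eta$, is at least $2\eta$. A quantity that passes is at least $\eta$, and one that fails is at most $3\eta$. The algorithm has two steps.
\begin{enumerate}
\item Let $M$ be the set of variables $i$ for which $I_i$ passes.
\item Start with $h=0$. Go once through all terms $A\subseteq M$ of length at most $d$, and replace $h$ by $h\vee A$ whenever $\alpha\pr[A\wedge\neg h]-\pr[A\wedge\neg f]$ passes.
\end{enumerate}

\emph{False positives.} The events $A\wedge\neg h$, taken at the moments when terms are added, are disjoint. Summing over the added terms gives $\sum_A(\eta+\pr[A\wedge\neg f])\leq\alpha$. So $\pr[h\wedge\neg f]\leq\eps/2$, and $h$ has at most $\alpha/\eta$ terms.

\emph{False negatives.} It suffices to show that $\pr[T\wedge\neg h]\leq\rho$ for each term $T$ of $f$. We may assume $\pr[T]>\rho$, and hence $|T|\leq d$. Let $A=T\cap M$. Draw $x$ and resample the variables of $T\setminus M$ one at a time. With probability at least $\rho\cdot\pr[A\wedge\neg f]$, the initial point satisfies $A\wedge\neg f$ and all the new values are $1$. In that event some step changes $f$ from $0$ to $1$. Every intermediate point is distributed like $x$, so
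\[
\rho\cdot\pr[A\wedge\neg f]\leq\sum_{i\in T\setminus M}I_i\leq3d\eta .
\]
If $A$ was added, then $T$ implies $h$. Otherwise $\alpha\pr[A\wedge\neg h]\leq3\eta+3d\eta/\rho\leq\alpha\rho$ when $A$ was examined. Since $T$ implies $A$ and $h$ only grows, the claim follows.

\emph{Cost.} If resampling $x_i$ changes $f$ to $1$, the new point satisfies a term containing $i$. So each $i\in M$ lies in a term of probability at least $\eta/s$, and such a term has length $O(\log(s/\eps))$. Thus $|M|=O(s\log(s/\eps))$, and Step~2 examines at most $(|M|+1)^d$ terms. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log n)$ examples suffice for Step~1. For Step~2, a fresh sample of size $\poly(s/\eps)$ suffices for each of the at most $1+\alpha/\eta$ values of $h$.
\end{proof}

\appendix
\section{Proof of the KM Theorem}\label{app:km}
We recall the standard proof of Theorem~\ref{th:km}, which is not used for Theorem~\ref{th:main}. View $a\subseteq[n]$ as a string of $n$ bits. For a prefix $b$ of length $k$, Parseval's identity gives
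\[
S(b):=\sum_{a\text{ extends }b}\hat g(a)^2=\E\big[g(y,z)\,g(y',z)\,\phi_b(y)\,\phi_b(y')\big],
\]
where $y,y'$ are independent samples of the first $k$ coordinates and $z$ is a sample of the rest. The random variable on the right has second moment at most $1$ for every $\mu$. So a median of means estimates $S(b)$ to within $\theta^2/4$, with failure probability $\delta'$, from $O(\theta^{-4}\log(1/\delta'))$ samples.

Starting from the empty prefix, extend the surviving prefixes by one bit and keep those whose estimate is at least $\theta^2/2$. A survivor has $S(b)\geq\theta^2/4$, so there are at most $4/\theta^2$ on each level; abort if there are more. Every $a$ with $|\hat g(a)|>\theta$ survives to level $n$. Estimate the surviving coefficients to within $\theta$ in the same way and set the others to $0$. There are $O(n/\theta^2)$ estimates in all, so $\delta'=\Theta(\delta\theta^2/n)$ suffices. \qed

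\end{document}
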